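# CLOSURE AND RECOGNITION THEOREMS FOR CONVEX PROBLEMS OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex Lagrangian $L$ with $n$ state variables determines the least cost $F_L(a,b)$ of an arc from $a$ to $b$. It is shown that a proper epi-limit of functions $\operatorname{cl}F_L$ is again such a function, with the same $n$, although no uniform bound is imposed on the Lagrangians. This class is the closure of the subclass with summable Hamiltonians, and membership in it can be tested on finite sets of subgradients. It is also shown that any two-parameter family of closed proper convex costs which obeys the rule of dynamic programming, and is continuous at zero duration, comes from a summable Hamiltonian after a change of clock and a time-dependent affine change of state and cost. In general both changes are needed.

**Introduction.** In a convex problem of Bolza, the Lagrangian $L$ affects the optimal value only through the least cost $F_L(a,b)$ of an arc with given endpoints. Rockafellar [14] proved existence and duality theorems for these functions under two conditions, (C₀) and (D₀), which together say that the Hamiltonian is finite and summable in time. We ask whether this theory is complete, in two senses. Can a limit of the functions $F_L$ be an object of a new kind? And are there convex dynamic programs, continuous in time, which no summable Hamiltonian describes?

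There is reason to expect new objects in the limit. A sequence of Lagrangians without uniform bounds can develop state constraints, impulses and boundary layers. The limit of the integral functionals need not even be an integral. For example, the Lagrangians $v_1^2+k^2v_2^2+(x_1-kx_2)^2$ lead, as $k\to\infty$, to a functional which forces $x_2=0$ and is nonlocal in $x_1$, because $kx_2$ survives as a hidden state.

Our main result, Theorem 1, says that at the level of endpoint costs nothing new appears. Every proper limit is the closure of $F_L$ for an ordinary convex Lagrangian, with absolutely continuous arcs and no additional states. Theorem 2 answers the second question. Up to a choice of clock and of moving affine coordinates, the problems satisfying (C₀) and (D₀) are the only continuous convex dynamic programs.

The closure theorems known to us concern the integral functionals, in fixed coordinates. Marcellini and Sbordone [9] and Buttazzo and Dal Maso [4] identify limits by duality, under bounds that are uniform along the sequence. When the bounds are weakened one meets functionals on measures, as in Buttazzo and Freddi [5]; see Pennanen and Perkkiö [10] for Bolza problems over arcs of bounded variation. Camar-Eddine and Seppecher [6] determine a closure without any bounds, for quadratic integrals in three independent variables, and find it much larger than the original class. The usual integral representation theorems [3] assume domination by an integral, whereas in Theorem 2 even the measure has to be found. The functions $F_L$ are studied further in [15] and [17], starting from a given Lagrangian.

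The nearest analogues of our results are linear. They are Potapov's representation of $J$-contractive matrix functions by multiplicative integrals [11], Goodman's intrinsic time for Markov chains [7], and Johansen's work on limits of embeddable stochastic matrices [8]. The idea of a clock built from monotone quantities is taken from there. Those theories require nonsingular matrices. Theorem 1 has no such hypothesis, and much of its proof deals with the times at which a certain rank drops.

The method rests on a quantity which increases along any two extremals. Its symmetric part is the one found in [13]. We pass to the limit in these quantities, which do not depend on the coordinates, and only then construct coordinates and a Lagrangian. The last step is modelled on the recovery of a convex function from a cyclically monotone set [12, §24].

## 1. Statement of the main theorems

Fix $n$ and $0<T<\infty$. An *arc* is an absolutely continuous function with values in $R^n$. A *convex Lagrangian* is a function $L:[0,T]\times R^n\times R^n\to R\cup\{+\infty\}$ satisfying the standing hypotheses of [14]:

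(A) $L(t,\cdot,\cdot)$ is convex, lower semicontinuous and proper.

(B) $L$ is a normal integrand.

(C) $L(t,x,v)\ge\langle x,q(t)\rangle+\langle v,p(t)\rangle-\beta(t)$ for some bounded measurable $p$ and summable $q,\beta$.

(D) $L(t,x(t),v(t))\le\beta(t)$ for some bounded measurable $x$ and summable $v,\beta$.

Condition (C₀) asks that (C) can be met with any constant $p$, and (D₀) that (D) can be met with any constant $x$. If both hold we call $L$ *regular*. By [14, §2], the formula
$$H(t,x,p)=\sup_v\{\langle v,p\rangle-L(t,x,v)\}$$
matches the regular Lagrangians with the real-valued functions $H$ that are summable in $t$, concave in $x$ and convex in $p$.

For $s<t$ put
$$F_L^{st}(a,b)=\inf\Big\{\int_s^tL(r,x(r),\dot x(r))\,dr\ \Big|\ x\text{ an arc},\ x(s)=a,\ x(t)=b\Big\},$$
and write $F_L=F_L^{0T}$. This function is convex. If it is proper, it differs from its closure $\operatorname{cl}F_L$ at most on the relative boundary of its domain.

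A *kernel* is a lower semicontinuous proper convex function on $R^n\times R^n$. Convergence of kernels always means epi-convergence, that is, Γ-convergence. For a finite limit this is locally uniform convergence. A *step* of a kernel $F$ is a quintuple
$$(a,c;b,d;\alpha)\quad\text{with}\quad\alpha=F(a,b),\quad(-c,d)\in\partial F(a,b).$$

A *path* is a continuous function $u=(x_u,p_u,f_u)$ from a compact interval to $R^n\times R^n\times R$. Its components play the roles of state, costate and accumulated cost. Over $[s,t]$ it *carries* the quintuple
$$(x_u(s),p_u(s);\,x_u(t),p_u(t);\,f_u(t)-f_u(s)).$$
A family of paths is *monotone* if, for any two members $u,w$, the function
$$D_{uw}=f_u-f_w-\langle x_u-x_w,p_w\rangle\tag{1.1}$$
is nondecreasing where defined. For any three paths $u,w,0$ one has the identity
$$D_{u0}+D_{0w}-D_{uw}=\langle x_u-x_0,\,p_w-p_0\rangle.\tag{1.2}$$

**THEOREM 1.** *For a kernel $F$, the following statements are equivalent.*

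(a) *$F=\operatorname{cl}F_L$ for some convex Lagrangian $L$.*

(b) *$F$ is the limit of kernels $F_{L_k}$ with $L_k$ regular.*

(c) *Every finite set of steps of $F$ is carried over $[0,T]$ by a monotone family of paths.*

We call such kernels *realizable*. The theorem does not assert that the $L_k$ or their optimal arcs converge. The Lagrangian that we construct may depend on $t$ even if the $L_k$ do not.

Epi-convergence is metrizable, and every sequence has a convergent subsequence, possibly with an improper limit [16, Theorems 7.58 and 7.6]. Hence the equivalence of (a) and (b) gives the following.

**COROLLARY 1.** *A kernel which is a limit of realizable kernels is realizable. For any kernels $F_1\le F_2$, the realizable kernels between $F_1$ and $F_2$ form a compact set.*

This is an existence theorem in which the unknown is the Lagrangian. Suppose, for instance, that $F_2$ is finite and the set is nonempty. Then some Lagrangian with $F_1\le F_L\le F_2$ gives a best least-squares fit to any finite list of observed costs. From (c) we get a second consequence.

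**COROLLARY 2.** *If each finite set of steps of a kernel $F$ consists of steps of some realizable kernel, then $F$ is realizable.*

Not every kernel is realizable. Let $F$ be the indicator of the graph of a linear map with negative determinant, and take the $n+1$ steps with $a=c=0,e_1,\dots,e_n$. In a monotone family carrying them, each $D_{uw}$ has equal values at $0$ and $T$, and so is constant. By (1.2), the determinant of the vectors $x_u-x_0$ never vanishes. Yet it would have to change sign.

We turn to the second question. Let $I(a,b)$ be $0$ if $a=b$ and $+\infty$ otherwise. A *continuous system* is a family of kernels $F_{st}$, given for $s,t\in[0,T]$ with $0<t-s\le\delta$, such that

(i) $F_{st}(a,b)=\inf_y\{F_{sr}(a,y)+F_{rt}(y,b)\}$ whenever $s<r<t$;

(ii) $F_{s_kt_k}\to I$ whenever $t_k-s_k\to0$.

No rate is assumed in (ii). The bound $\delta>0$ is present because $F_L^{st}$ can be improper on long intervals, even for regular $L$.

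A *clock* is an increasing homeomorphism of $[0,T]$. A *frame* is a continuous function $(G,g,h,\eta)$ of $t$, where $G$ is an invertible matrix, $g$ and $h$ are vectors, and $\eta$ is a scalar. It transforms kernels by
$$\begin{aligned}\tilde F_{st}(a,b)={}&F_{st}\big(G(s)a+g(s),\,G(t)b+g(t)\big)\\&+\langle h(s),a\rangle+\eta(s)-\langle h(t),b\rangle-\eta(t),\end{aligned}\tag{1.3}$$
and paths by
$$\tilde x=G^{-1}(x-g),\qquad\tilde p=G^\top p-h,\qquad\tilde f=f-\langle h,\tilde x\rangle-\eta.$$
These transformations form a group. They take steps to steps and leave every $D_{uw}$ unchanged.

**THEOREM 2.** (a) *If $L$ is regular, the functions $F_L^{st}$ form a continuous system for some $\delta>0$.*

(b) *For every continuous system there exist a frame, a clock $\tau$ and a regular Lagrangian $L$ such that*
$$\tilde F_{st}=F_L^{\tau(s)\tau(t)},\qquad0<t-s\le\delta.$$
*Once the frame and the clock are fixed, $L(t,\cdot,\cdot)$ is unique for almost every $t$.*

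Thus the existence theorems and optimality conditions of [14] apply, after the change of variables, to every continuous system. They also apply to continuous limits of convex programs.

**COROLLARY.** *For each $k$, let the kernels $F^k_{st}$, $0<t-s\le\delta$, satisfy* (i). *Suppose that for each such $s,t$ they converge to a kernel $F_{st}$, and that the limits satisfy* (ii). *Then the conclusion of Theorem 2(b) holds for the $F_{st}$, possibly with a smaller $\delta$.*

Programs in discrete time are included, with $F^k_{st}=I$ when no stage falls in $(s,t]$.

Neither the frame nor the clock can be omitted. Let $n=1$, let $\rho$ be continuous and of unbounded variation on every interval, and let $\mu$ be continuous, strictly increasing and singular. The kernels
$$F_{st}(a,b)=\frac{(e^{\rho(t)}b-e^{\rho(s)}a)^2}{2(\mu(t)-\mu(s))}$$
form a continuous system. A path $u$ which carries a step over each subinterval has $p_u=\gamma e^\rho$ and $f_u=\gamma^2\mu/2+\text{const}$, with $\gamma$ constant. In a representation by a regular Lagrangian these paths must become absolutely continuous (Proposition 2). If $\gamma\ne0$, no clock alone makes $p_u$ so. No frame alone makes the invariant $D_{u0}=f_u$ so, where $0$ is the zero path.

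The paper is arranged as follows. In §2 we collect facts about steps and prove that (a) implies (b) in Theorem 1. A factorization of matrices of varying rank is obtained in §3. It is used in §4 to construct the limit Lagrangian and finish the proof of Theorem 1. Theorem 2 and its corollary are proved in §5.

## 2. Extremals and approximation by regular Lagrangians

Put
$$F^\#(c,d)=\sup_{a,b}\{\langle b,d\rangle-\langle a,c\rangle-F(a,b)\}.$$
The steps of a kernel $F$ correspond to the cases of equality in
$$F(a,b)+F^\#(c,d)\ge\langle b,d\rangle-\langle a,c\rangle.\tag{2.1}$$
We use Attouch's theorem [1], [16, Theorem 12.35] in the following form.

(E) *Let $F_k\to F$, all of these being kernels. Every step of $F$ is a limit of steps of the $F_k$. If the first four entries of steps of the $F_k$ converge, then these steps converge to a step of $F$.*

**PROPOSITION 1.** *Let $F$ be a kernel and $\Phi$ a convex function. Suppose that, for a dense set of steps $(a',c';b',d';\alpha')$ of $F$, one has $\Phi(a',b')\le\alpha'$ and*
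$$\Phi(a,b)\ge\alpha'+\langle b-b',d'\rangle-\langle a-a',c'\rangle\quad\text{for all }a,b.\tag{2.2}$$
*Then $\Phi$ is proper and $\operatorname{cl}\Phi=F$.*

**Proof.** Properness is clear. By density, $\operatorname{cl}\Phi$ satisfies both inequalities for every step. The supremum of the right sides of (2.2) is $F$ [12, Corollary 12.2.2 and Theorems 23.4, 23.5], so $\operatorname{cl}\Phi\ge F$. There is a step over each point of $\operatorname{ri}\operatorname{dom}F$. Hence $\operatorname{cl}\Phi\le F$ on that set, and therefore everywhere [12, Theorem 7.5]. ∎

An *extremal* of $L$ is an absolutely continuous path $w$ such that, for almost every $t$, one has $\dot f_w=L(t,x_w,\dot x_w)$ and
$$L(t,x,v)\ge\dot f_w+\langle x-x_w,\dot p_w\rangle+\langle v-\dot x_w,p_w\rangle\quad\text{for all }x,v.\tag{2.3}$$

The dual Lagrangian is
$$M(t,p,q)=\sup_{x,v}\{\langle x,q\rangle+\langle v,p\rangle-L(t,x,v)\}.$$
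It is regular if $L$ is. For regular $L$, Corollary 2 to Theorem 1 of [14] gives the following: if $F_L\not\equiv+\infty$, then $F_M=F_L^\#$ and the infima defining $F_M$ are attained. The same holds with $L$ and $M$ exchanged.

**PROPOSITION 2.** *Let $L$ be regular. If $F_L^{st}$ is proper, then it is a kernel and each of its steps is carried by an extremal. Conversely, if there is an extremal on $[s,t]$, then $F_L^{st}$ is proper and the extremal carries one of its steps. The extremals form a monotone family.*

**Proof.** We may take $[s,t]=[0,T]$. If $F_L$ is proper, so is $F_M=F_L^\#$. Hence $F_L=F_M^\#$ is a kernel, and the infima on both sides are attained. Given a step, choose optimal arcs $x$ for $L$ and $p$ for $M$ with its endpoints. Equality in (2.1) says that the nonnegative function
$$L(t,x,\dot x)+M(t,p,\dot p)-\langle x,\dot p\rangle-\langle\dot x,p\rangle$$
has integral zero. Thus $x$, $p$ and the accumulated cost form an extremal.

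The converse follows by integrating (2.3) along an arbitrary arc. Evaluating (2.3) along a second extremal $u$ gives $\dot D_{uw}\ge0$. ∎

**PROPOSITION 3.** *Statement* (a) *of Theorem 1 implies* (b).

**Proof.** Choose arcs $x_1,x_2,\dots$ of finite cost such that, with $\beta_i=L(\cdot,x_i,\dot x_i)$, the triples $(x_i(0),x_i(T),\int\beta_i)$ are dense among the triples of all such arcs. Take finite representatives of $\beta_i$ and $\dot x_i$. With $\lambda$ ranging over the unit simplex of $R^j$, define
$$L_{jk}(t,x,v)=\min_\lambda\Big\{\sum\lambda_i\beta_i(t)+k\Big|x-\sum\lambda_ix_i(t)\Big|\ :\ v=\sum\lambda_i\dot x_i(t)\Big\}.$$
This function is closed and convex in $(x,v)$, and its Hamiltonian is finite and summable. It is therefore a regular Lagrangian. Its least cost $F_{jk}$ is bounded below, and is at most $\int\beta_i$ at $(x_i(0),x_i(T))$ for $i\le j$. By Proposition 2 it is a kernel. Put $F_j=\sup_kF_{jk}$.

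We claim that $F_j\ge F_L$. Suppose $F_j(a,b)<\infty$. Take arcs $z_k$ from $a$ to $b$ which are optimal for $L_{jk}$ within $1/k$, and measurable minimizing weights $\lambda^k(t)$ along them. For a subsequence, $\lambda^k\to\lambda$ weak* in $L^\infty$. Then $z_k$ converges uniformly to an arc $z$ with $\dot z=\sum\lambda_i\dot x_i$. Since $\int|z_k-\sum\lambda_i^kx_i|=O(1/k)$, we also have $z=\sum\lambda_ix_i$ almost everywhere. Convexity now gives
$$F_L(a,b)\le\int_0^T\sum\lambda_i\beta_i\,dt\le F_j(a,b).$$

The kernels $F_j$ thus majorize $F$. They decrease in $j$, and by the choice of the $x_i$ the closure of their infimum is $F$. By the rule for monotone sequences [16, Proposition 7.4], $F_{jk}\to F_j$ as $k\to\infty$, and $F_j\to F$. A diagonal sequence gives (b). ∎

## 3. Factorization of matrices of varying rank

The right side of (1.2) is a matrix of rank at most $n$, and this property survives in the limit. The next result recovers states and costates from such a matrix. The rank may jump on a complicated set of times, and we obtain only continuity for the costates.

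**PROPOSITION 4.** *Let $K_{uw}$, $u,w=0,1,2,\dots$, be Lipschitz functions on $[0,T]$ such that the matrix $K(t)$ has rank at most $n$ for every $t$. Then there exist arcs $x_u$ and continuous functions $p_w:[0,T]\to R^n$ such that*
$$K_{uw}=\langle x_u,p_w\rangle,$$
*and such that, for every $t$, the $x_u(t)$ and the $p_w(t)$ span the same subspace $E(t)$.*

**Proof.** Multiply $K_{uw}$ by $\gamma_u\gamma_w$, where $\gamma_u>0$ decreases rapidly. We may then regard $K(t)$ as an operator on $\ell^2$, with $\langle Ke_u,e_w\rangle=K_{uw}$, which is Lipschitz in the Hilbert–Schmidt norm $\|\cdot\|$.

Call $B:\ell^2\to R^n$ a *root* of $K$ if $B^\top B=K^\top K$. Roots exist by the rank condition. For each root we have $K=WB$, where $W$ is isometric on the range of $B$ and zero on its orthogonal complement.

We first choose roots in a Lipschitz manner, by the Procrustes argument familiar from the Bures metric [2]. Let $B,B'$ be roots of $K,K'$. Then
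$$\langle K,K'\rangle=\langle B,W^\top W'B'\rangle.$$
The matrix $W^\top W'$ is a contraction of $R^n$, hence a convex combination of orthogonal matrices. So $\langle B,OB'\rangle\ge\langle K,K'\rangle$ for some orthogonal $O$. Since $\|B\|=\|K\|$ and $\|B'\|=\|K'\|$, the root $OB'$ satisfies
$$\|B-OB'\|\le\|K-K'\|.$$
Apply this successively along a partition of $[0,T]$, interpolate linearly, and let the mesh tend to zero. The Arzelà–Ascoli theorem, applied to each column, yields a Lipschitz curve $B(t)$ of roots of $K(t)$. As a curve in a Hilbert space it is differentiable almost everywhere. Let $E(t)$ be the range of $B(t)$.

We have
$$\dot B(t)\ker B(t)\subset E(t)\quad\text{for almost every }t.\tag{3.1}$$
Indeed, all but countably many $t$ are limits of points $t_j\ne t$ at which $B$ has the same rank. Columns which form a basis of $E(t)$ then form a basis of $E(t_j)$ for large $j$, so $E(t_j)\to E(t)$. If $\dot B(t)$ exists and $B(t)z=0$, it follows that
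$$\dot B(t)z=\lim_j B(t_j)z/(t_j-t)\in E(t).$$

The factor $W$ may be discontinuous where the rank changes. We remedy this by enlarging the small singular values of $B$. For $\varepsilon>0$ put
$$S=BB^\top,\quad Q=\varepsilon(S+\varepsilon)^{-1},\quad Q'=\varepsilon(B^\top B+\varepsilon)^{-1},\quad B_\varepsilon=QB.$$
Differentiation gives
$$\dot B_\varepsilon=Q\dot BQ'-\varepsilon^{-1}B_\varepsilon\dot B^\top B_\varepsilon.\tag{3.2}$$
The operator norm of $B_\varepsilon$ is at most $\sqrt\varepsilon/2$, so $\|\dot B_\varepsilon\|\le\frac54\|\dot B\|$. For fixed $t$ we have $B_\varepsilon=O(\varepsilon)$ as $\varepsilon\to0$, while $Q$ and $Q'$ tend in norm to the projections on $E(t)^\perp$ and $\ker B(t)$. By (3.1) and (3.2), $\dot B_\varepsilon\to0$ almost everywhere. Dominated convergence allows us to choose $0<\varepsilon_j\le2^{-j}$ with
$$\max_t\|B_{\varepsilon_j}\|+\int_0^T\|\dot B_{\varepsilon_j}\|\,dt\le2^{-j}.$$
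Then $X=B+\sum_jB_{\varepsilon_j}$ is absolutely continuous.

Define a continuous function on $[0,\infty)$ by
$$\kappa(0)=0,\qquad\kappa(\sigma)=\Big(1+\sum_j\frac{\varepsilon_j}{\sigma+\varepsilon_j}\Big)^{-1}\quad(\sigma>0),$$
and put $P=\kappa(S)W^\top$. Both $X(t)$ and $P(t)$ have range $E(t)$. Moreover $\kappa(S)X=B$, so $P^\top X=WB=K$.

It remains to see that $P$ is continuous. The function $SW^\top=BK^\top$ is continuous, and hence so is $\pi(S)W^\top$ for every polynomial $\pi$ with $\pi(0)=0$. Such polynomials approximate $\kappa$ uniformly on bounded intervals, and $W$ is a contraction. Thus $P$ is a uniform limit of continuous functions. The columns of $X$ and $P$ are the required $x_u$ and $p_w$. ∎

## 4. Construction of the Lagrangian

Let $U$ be a countable monotone family of paths for which $x_u$, $f_u$ and $D_{uw}$ are absolutely continuous. Suppose that the time interval is covered by the intervals of members $w$ for which $p_w$ is absolutely continuous as well. Outside a null set of times, let $L(t,\cdot,\cdot)$ be the function whose epigraph is the closed convex hull of the half-lines
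$$\{(x_u(t),\dot x_u(t),\alpha)\mid\alpha\ge\dot f_u(t)\},\qquad u\in U\text{ defined at }t.\tag{4.1}$$
On the null set put $L=|v|^2$. We call $L$ the *hull* of $U$.

On an interval where $p_w$ is absolutely continuous, the inequalities $\dot D_{uw}\ge0$ say that the half-lines lie above the affine function in (2.3). Hence $w$ is an extremal of $L$ there. In particular (A) holds, if the null set is taken large enough. Condition (B) holds because closed convex hulls of countable unions preserve measurability [16, Chapter 14].

We need the integrated form of (2.3) when $p_w$ is merely continuous.

**PROPOSITION 5.** *Suppose that all members of $U$ are defined on $[0,T]$, that $U$ contains the zero path $0$, and that each $p_w(t)$ lies in $E(t)=\operatorname{span}\{x_u(t)\mid u\in U\}$. Then the hull $L$ is a convex Lagrangian, and for every arc $x$ and every $w\in U$,*
$$\int_0^TL(t,x,\dot x)\,dt\ge\big[f_w+\langle x-x_w,p_w\rangle\big]_0^T.\tag{4.2}$$

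**Proof.** The zero path is an extremal, so $L\ge0$ and $L(t,0,0)=0$. This gives (C) and (D). By (1.2), the functions $K_{uw}=\langle x_u,p_w\rangle$ are absolutely continuous, and
$$D_{uw}=f_u+D_{0w}-K_{uw}.$$

Fix $w$, and fix a time $t$ at which (4.1) applies and all these functions are differentiable. By a *combination* we mean a finite sum $z(\cdot)=\sum\lambda_u(\cdot)x_u(\cdot)$ with coefficients differentiable at $t$. Then $\langle z,p_w\rangle=\sum\lambda_uK_{uw}$ is differentiable at $t$. If $z(t)=\dot z(t)=0$, its derivative is zero, because $p_w$ is bounded. The derivative is therefore a well-defined linear function $\Lambda$ on the subspace $V$ of all pairs $(z(t),\dot z(t))$.

Since $\dot D_{uw}\ge0$, the half-lines (4.1) lie in the closed convex set
$$\{(y,v,\alpha)\mid(y,v)\in V,\ \alpha+\dot D_{0w}(t)\ge\Lambda(y,v)\}.$$
So does the epigraph of $L(t,\cdot,\cdot)$. Thus $L(t,y,v)<\infty$ implies $y\in E(t)$, and every combination satisfies
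$$L(t,z(t),\dot z(t))+\dot D_{0w}(t)\ge\frac d{dt}\langle z,p_w\rangle.\tag{4.3}$$

Now let $x$ be an arc of finite cost, and let $f(t)$ be its cost over $[0,t]$. Inequality (4.2) will follow if the continuous function
$$\psi=f+D_{0w}-\langle x,p_w\rangle$$
is nondecreasing. We show by downward induction on $m$ that it is nondecreasing on every interval where $\dim E\ge m$. For $m=n+1$ there is nothing to prove.

Assume the assertion for $m+1$. Monotonicity is a local property, and the set where $\dim E>m$ is relatively open. So it suffices to work near a point $t_0$ with $\dim E(t_0)=m$. Choose $m$ of the $x_u$ which are independent on a compact interval $J$, a relative neighborhood of $t_0$. Let $z(t)$ be the orthogonal projection of $x(t)$ on their span. Its coefficients are absolutely continuous, and therefore so is
$$\psi_1=f+D_{0w}-\langle z,p_w\rangle.$$

On the compact set $\Sigma=\{t\in J\mid\dim E(t)=m\}$, the vector $x-z$ is orthogonal to $E$, which contains $p_w$. Hence $\psi=\psi_1$ everywhere on $\Sigma$. Since the cost is finite, $x(t)\in E(t)$ for almost every $t$. Consequently $x=z$, and so $\dot x=\dot z$, almost everywhere on $\Sigma$. By (4.3), $\dot\psi_1\ge0$ almost everywhere on $\Sigma$.

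By induction and continuity, $\psi$ is nondecreasing on the closure of each component of $J\setminus\Sigma$. If $s<t$ belong to $\Sigma$, and $(s_i,t_i)$ are the components between them, then
$$\psi(t)-\psi(s)=\int_s^t\dot\psi_1=\int_{\Sigma\cap[s,t]}\dot\psi_1+\sum_i\big(\psi(t_i)-\psi(s_i)\big)\ge0.$$
For arbitrary $s<t$ in $J$, pass through the first and last points of $\Sigma\cap[s,t]$, if there are any. This completes the induction. ∎

**Proof of Theorem 1.** In view of Proposition 3, it suffices to show that either of (b) and (c) implies both (a) and (c).

Take a dense sequence $(a_u,c_u;b_u,d_u;\alpha_u)$, $u=0,1,\dots$, of steps of $F$ which includes a prescribed finite set. For each $k$ there is a monotone family of paths $(x_u^k,p_u^k,f_u^k)$, $u\le k$, on $[0,T]$, such that the quintuple carried by the $u$th path tends to the $u$th step as $k\to\infty$. Under (c) this is immediate. Under (b) it follows from (E) and Proposition 2.

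A frame in which $G$ is the identity and $g,h,\eta$ are affine in $t$ preserves (c). It also preserves (a), with $L$ replaced by
$$L(t,x+g,v+\dot g)-\langle\dot h,x\rangle-\langle h,v\rangle-\dot\eta.$$
We may thus assume that step $0$ is zero. Adding constants, we may also assume that $f_u^k(0)=0$.

*Passage to the limit.* The nondecreasing functions $D^k_{uw}$ converge at $0$ and at $T$. Choose $\gamma_{uw}>0$ with
$$\sum_{u,w}\gamma_{uw}\sup_k\big(D^k_{uw}(T)-D^k_{uw}(0)\big)\le T/2.$$
For a suitable $\theta_k\in[\frac12,1]$, the function
$$\tau_k(t)=\theta_kt+\sum_{u,w\le k}\gamma_{uw}\big(D^k_{uw}(t)-D^k_{uw}(0)\big)$$
is a clock. Use it as the time variable for the $k$th family. Then $D^k_{uw}$ has Lipschitz constant at most $1/\gamma_{uw}$. Along a subsequence, every $D^k_{uw}$ converges uniformly to a nondecreasing Lipschitz function $D_{uw}$.

By (1.2), the matrix $K_{uw}=D_{u0}+D_{0w}-D_{uw}$ has rank at most $n$, and
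$$K_{uw}(0)=\langle a_u,c_w\rangle,\qquad K_{uw}(T)=\langle b_u,d_w\rangle.$$
Factor it by Proposition 4, and put $f_u=D_{u0}$. Since $D_{ww}=0$, we have
$$f_u-f_w-\langle x_u-x_w,p_w\rangle=D_{u0}-D_{w0}-K_{uw}+K_{ww}=D_{uw}.$$
So the new paths form a monotone family. Also $f_u(0)=0$ and $f_u(T)=\alpha_u$. Path $0$ is zero, because $K_{0w}=K_{u0}=0$ and both factors span $E(t)$.

*Restoring the endpoints.* We next move $(a_u,c_u)$ to $(x_u(0),p_u(0))$ without changing any product $\langle a_u,c_w\rangle$. Let $N$ consist of the vectors in $\operatorname{span}\{a_u\}$ that are orthogonal to all the $c_w$. Let $E'$ be the orthogonal complement of $N$ in that span. First move each $a_u$ along a segment to its projection $a'_u$ on $E'$. Then move each $c_w$ to its projection $c'_w$ on $E'$. The products are unchanged, and both new families span $E'$.

The $a'_u$ and the $x_u(0)$ satisfy the same linear relations, namely those of the sequences $(K_{uw}(0))_w$. Hence there is an invertible matrix $G_0$ with $G_0a'_u=x_u(0)$ which maps $(E')^\perp$ onto $E(0)^\perp$. It follows that $G_0^\top p_w(0)=c'_w$. If $\det G_0>0$, join the identity to $G_0$ by a smooth curve of invertible matrices $G$. The motion $(Ga'_u,(G^\top)^{-1}c'_u)$ then completes the task. The same construction at $T$ gives a matrix $G_T$.

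Both determinants can be made positive. Suppose first that $E(t^*)\ne R^n$ for some $t^*\in[0,T]$. Take the reflection in a hyperplane containing $E(t^*)$. It may be applied to all the $x_u,p_u$ on $[0,t^*]$, or on $[t^*,T]$, without affecting any property obtained so far. This reverses the sign of $\det G_0$, or of $\det G_T$, respectively.

Suppose now that $E(t)=R^n$ for all $t$. By compactness, finitely many indices $u$ suffice for the $x_u(t)$, and for the $p_u(t)$, to span $R^n$ at every $t$. Let $X,P,X_k,P_k$ be the matrices with columns $x_u$, $p_u$, $x^k_u-x^k_0$, $p^k_u-p^k_0$ for these indices. Then $X_k^\top P_k\to X^\top P$ uniformly, so
$$(XX_k^\top)(P_kP^\top)\to(XX^\top)(PP^\top)$$
uniformly, and the limit is invertible. For large $k$, therefore, $\det(XX_k^\top)$ has constant sign on $[0,T]$. Its values at $0$ and $T$ tend to positive multiples of $1/\det G_0$ and $1/\det G_T$. So these two determinants have the same sign. If it is negative, we apply one reflection on all of $[0,T]$.

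*Conclusion.* Attach the two motions on $[-1,0]$ and $[T,T+1]$, keeping $f_u$ constant there. On these intervals the paths are Lipschitz and the $D_{uw}$ are constant. We obtain a monotone family on $[-1,T+1]$ which carries all the chosen steps.

Let $L$ be its hull. The cost of $x_u$ is at most $\alpha_u$. Inequality (4.2) holds on $[0,T]$ by Proposition 5, and on the two added intervals by (2.3). Their sum is (2.2) for the least cost over $[-1,T+1]$. By Proposition 1, the closure of this least cost is $F$. An affine change of time now gives (a) and (c). ∎

## 5. Continuous systems

The steps of $I$ are the quintuples $(x,p;x,p;0)$. Call a kernel *short* if it has a step at distance less than $1$ from each of the finitely many steps
$$(0,y;0,y;0),\quad(y,0;y,0;0),\qquad y=\pm2\sqrt n\,e_i.$$
By (E), the short kernels form an open neighborhood of $I$. The subgradient inequalities at these steps show that, for a short kernel $F$,
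$$\min\{F(a,b),F^\#(a,b)\}\ge2|b-a|-|a|-|b|-C,\tag{5.1}$$
where $C$ depends only on $n$. The right side is at least $|b|-3|a|-C$, and at least $|a|-3|b|-C$.

**PROPOSITION 6.** *If $F_1$ and $F_2$ are short, then*
$$F(a,b)=\inf_y\{F_1(a,y)+F_2(y,b)\}$$
*is a kernel. Its steps are exactly the quintuples $(a,c;b,d;\alpha_1+\alpha_2)$ for which there are steps $(a,c;y,q;\alpha_1)$ of $F_1$ and $(y,q;b,d;\alpha_2)$ of $F_2$. The quantities $y,q,\alpha_1,\alpha_2$ are bounded in terms of $n$ and a bound for the step of $F$.*

**Proof.** By (5.1), $F$ is lower semicontinuous and nowhere $-\infty$, and its defining infimum is attained. By [12, Theorem 16.3], the conjugate of $(a,y,b)\mapsto F_1(a,y)+F_2(y,b)$, as a function of $(-c,z,d)$, is the closure of
$$\inf_q\{F_1^\#(c,q)+F_2^\#(q-z,d)\}.$$
Again by (5.1), this infimum is attained and defines a lower semicontinuous proper function. Hence $F$ is proper, and setting $z=0$ gives
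$$F^\#(c,d)=\min_q\{F_1^\#(c,q)+F_2^\#(q,d)\}.$$
Thus the excess in (2.1) for $F$ is the minimum over $y,q$ of the sum of the excesses for $F_1$ and $F_2$. This proves the description of the steps.

Finally, (5.1) bounds $\alpha_1$ and $\alpha_2$ below, and so above, and it gives
$$2|y|\le F(a,b)+3|a|+3|b|+2C.$$
The dual inequality bounds $q$, since $F^\#(c,d)$ is determined by the step. ∎

Consider now a continuous system. By (ii), after decreasing $\delta$ we may assume that all its kernels are short. A *characteristic* is a path, on an interval of length at most $\delta$, which carries a step of $F_{rr'}$ over every subinterval $[r,r']$.

A family of paths is *rich* if, for all $r\in[0,T]$, $(x,p)\in R^n\times R^n$ and $\varepsilon>0$, it has a member $u$, defined on a relative neighborhood of $r$, for which $(x_u,p_u)$ stays within $\varepsilon$ of $(x,p)$.

**PROPOSITION 7.** *The characteristics form a monotone family, and they carry every step of every $F_{st}$. Any family of characteristics which carries all these steps has a countable rich subfamily.*

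**Proof.** The inequality $D_{uw}(r')\ge D_{uw}(r)$ is the subgradient inequality for $F_{rr'}$ at the step carried by $w$.

Fix a step of $F_{st}$. By Proposition 6 it can be split along any finite partition of $[s,t]$, in such a way that every pair of partition points gives a step. With the cost normalized to vanish at $s$, all intermediate values lie in a ball independent of the partition. The steps of a kernel form a closed set. So Tychonoff's theorem yields a bounded function $u$ on $[s,t]$ which carries the given step, and carries a step over every subinterval. If $r'_k-r_k\to0$, then boundedness, (ii) and (E) imply $u(r'_k)-u(r_k)\to0$. Thus $u$ is continuous.

For the last assertion, let intervals $[s_k,t_k]$ be relative neighborhoods shrinking to $r$. By (E), the family has members $u_k$ which carry over these intervals steps tending to $(x,p;x,p;0)$. Their states and costates are uniformly bounded there, by Proposition 6. If $r_k\in(s_k,t_k]$, every cluster point of the steps carried over $[s_k,r_k]$ is a step of $I$. Hence these states and costates tend to $(x,p)$ uniformly on $[s_k,t_k]$. For each rational $(x,p)$ and $\varepsilon$, finitely many such paths, restricted to their intervals, serve for all $r$. Together they form the required subfamily, restrictions of members being counted as members. ∎

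**Proof of Theorem 2.** (a) By [14, Proposition 3], for every ball in $R^n$ there are summable $A,v,\beta$ such that
$$L(t,x,A(t)x+v(t))\le\beta(t)\quad\text{for all }x\text{ in the ball}.$$
Solve $\dot x=Ax+v$ on $[s,t]$, starting from the center. As $t-s\to0$, the terminal point tends to the center, and the cost is at most $\int_s^t\beta$, which tends to zero. The same construction for $M$ gives dual arcs $p(\cdot)$ starting from any prescribed $\bar p$, and
$$F_L^{st}(a,b)\ge\langle b,p(t)\rangle-\langle a,p(s)\rangle-\int_s^tM(r,p,\dot p)\,dr.$$
So $F_L^{st}$ is proper for small $t-s$, and hence a kernel by Proposition 2. The lower epi-limit as $t-s\to0$ is at least $\sup_{\bar p}\langle b-a,\bar p\rangle=I(a,b)$. The primal arcs show that the upper epi-limit is at most $I$. This proves (ii), and (i) follows by joining arcs.

(b) It suffices to treat the decreased value of $\delta$, since both sides of the desired equality extend to longer intervals by (i). Let $U$ be a countable rich family of characteristics.

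*The frame.* Near any given time, richness provides paths $0,1,\dots,n$ such that the $x_i-x_0$, and also the $p_i-p_0$, form bases of $R^n$. Let $G$ have columns $x_i-x_0$, and put $g=x_0$, $h=G^\top p_0$, $\eta=f_0$. In this frame path $0$ is zero and $\tilde x_i=e_i$.

Write $K_{uw}$ for the expression (1.2). For characteristics it is continuous and of bounded variation, by monotonicity. Every characteristic $u$ satisfies
$$\tilde f_u=D_{u0},\qquad\langle e_i,\tilde p_u\rangle=K_{iu},\qquad\langle\tilde x_u,\tilde p_i\rangle=K_{ui}\qquad(1\le i\le n).$$
The matrix with columns $\tilde p_j$ is $(K_{ij})$, which is invertible. Hence $\tilde f_u$, $\tilde p_u$ and $\tilde x_u$ all have bounded variation near the given time.

Divide $[0,T]$ into finitely many closed intervals on which such frames are available. Compose each frame with a constant one, so that successive frames agree at the division points. Constant frames preserve bounded variation. We obtain one frame in which every characteristic has bounded variation.

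*The clock and the Lagrangian.* Let $V_u(t)$ be the variation of $\tilde u$ up to time $t$. Choose $\gamma_u>0$ with $\sum_{u\in U}\gamma_uV_u(T)<\infty$, and let $\tau$ be the clock proportional to $t+\sum\gamma_uV_u(t)$. From now on we use this frame and clock and drop the tildes. The members of $U$ are then Lipschitz, and they are extremals of the hull $L$ of $U$.

This hull is regular. Fix $p\in R^n$. Near any time, richness gives $n+1$ members $w$ whose costates are the vertices of a simplex containing $p$. Averaging the inequalities (2.3) with the barycentric coordinates of $p$ gives (C₀) near that time. In the same way, write a fixed $x$ as $\sum\lambda_w(t)x_w(t)$. Then
$$L\Big(t,x,\sum\lambda_w\dot x_w\Big)\le\sum\lambda_w\dot f_w,$$
which gives (D₀) near that time. Finitely many such neighborhoods cover $[0,T]$.

Moreover, $L$ is the only regular Lagrangian, up to null sets of times, that has the members of $U$ as extremals. Indeed, for almost every $t$ the Hamiltonian of such a Lagrangian satisfies
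$$H(t,x_w(t),p_w(t))=\langle\dot x_w(t),p_w(t)\rangle-\dot f_w(t)\tag{5.2}$$
for all $w\in U$ defined near $t$. These points are dense, and finite concave-convex functions are continuous [12, Theorem 35.1].

*Identification.* We show that every characteristic $u$ is an extremal of $L$. Write the singular part of its derivative as $(x',p',f')\,d\nu$, where $\nu$ is a positive singular measure. For $w\in U$, the singular parts of $dD_{uw}$ and $dD_{wu}$ are nonnegative. Thus $\nu$-almost everywhere
$$f'-\langle x',p_w\rangle\ge0,\qquad-f'+\langle x',p_u\rangle-\langle x_w-x_u,p'\rangle\ge0.$$
By richness, the first inequality forces $x'=0$ and $f'\ge0$. The second then forces $p'=0$ and $f'=0$. So $u$ is absolutely continuous.

The hull of $U\cup\{u\}$ is regular by the argument above, and it has $u$ and all members of $U$ as extremals. By (5.2) it coincides with $L$. Hence $u$ is an extremal of $L$.

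Propositions 7 and 2 now show that $F_L^{st}$ is a kernel, and that every step of $F_{st}$ is one of its steps. By Proposition 1 the two kernels are equal.

Finally, let another regular Lagrangian represent the system in the same frame and clock. By Proposition 2, its extremals on short intervals are characteristics, and they carry all the steps. By Proposition 7 they include a countable rich family. These paths are also extremals of $L$, so (5.2), applied to that family, proves uniqueness. ∎

**Proof of the corollary to Theorem 2.** Decrease $\delta$ so that all the $F_{st}$ are short, and fix $s<r<t$ with $t-s\le\delta$. For large $k$, the kernels $F^k_{sr}$ and $F^k_{rt}$ are short as well.

By (E), any step of $F_{st}$ is a limit of steps of the $F^k_{st}$. These split at $r$ with bounded intermediate values, by Proposition 6. Passing to a subsequence and using (E) again, we split the given step into steps of $F_{sr}$ and $F_{rt}$. It is therefore a step of the kernel on the right side of (i). Proposition 1 gives (i), and Theorem 2(b) applies. ∎
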